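# Tamed Parametrix Algorithms: High-accuracy sampling of diffusion models with arbitrary drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion samplers whose cost is polylogarithmic in the accuracy are known when the drift is a score. Many generative models, including flow matching with a general coupling, have drifts that are not gradients, and their known guarantees are polynomial in the accuracy. We remove the gradient assumption, together with all smoothness assumptions. Our starting point is the step-size-dependent taming of Lim and Sabanis. We show that a tamed drift can be integrated with exponentially small error, using on average fewer than three evaluations per step. The resulting algorithm, TaPaS, samples any diffusion with unit additive noise, measurable drift bounded by $M$ and horizon $T$ to total variation error $\varepsilon$ with $O((1+M^2T)\log((1+M^2T)/\varepsilon))$ evaluations. This bound is independent of the dimension and optimal up to the logarithm. For early-stopped flow matching with an arbitrary coupling of displacement $R$, we obtain $\widetilde O(d+R^2)$ evaluations of an $L^2$-accurate drift.

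## 1 Introduction

Many generative models and Monte Carlo methods produce a sample by running a stochastic differential equation (SDE)
$$
\mathrm dZ_t=b(t,Z_t)\,\mathrm dt+\mathrm dB_t,\qquad t\in[0,T],\tag{1}
$$
where $B$ is a $d$-dimensional Brownian motion. The drift $b$ is available through a neural network or a stochastic estimator, and the cost is the number of evaluations. The standard method is the Euler scheme on a grid $0=t_0<\dots<t_N=T$ with step sizes $\lambda_n=t_{n+1}-t_n$. Its squared total variation error is usually bounded through
$$
\sum_n\int_{t_n}^{t_{n+1}}\mathbb E|b(t,Z_t)-b(t_n,Z_{t_n})|^2\,\mathrm dt.\tag{2}
$$
Making (2) smaller than $\varepsilon^2$ requires some regularity of $b$, and a number of steps polynomial in $1/\varepsilon$.

For score-based models, F. Chen et al. (2026) reduced the dependence on $1/\varepsilon$ to a polylogarithm. Their method uses the fact that a line integral of the score is a difference of log-densities. A general drift has no such property. This leaves the following question.

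> *Can (1) be sampled with a number of drift evaluations that is polylogarithmic in $1/\varepsilon$ and polynomial in the other parameters, when $b$ is neither a gradient nor smooth?*

We show that it can. The idea comes from the polygonal Langevin algorithms of Lim and Sabanis (2021). They replace a stochastic gradient by an approximation that depends on the step size $\lambda$, is tamed at the scale $\lambda^{-1/2}$, and stays close to the original where the latter is moderate. We likewise replace the drift on the $n$-th step by a possibly random function $H_n$ satisfying two conditions.

1. For a parameter $p\ge2$ and a vector $a_n$ fixed at the start of the step, $|H_n-a_n|\le (16p\lambda_n)^{-1/2}$.
2. The mean of $H_n$ is close to $b$ in $L^2$ along the true process $Z$.

Lim and Sabanis use taming to obtain stability. We use it to make the expansion of the transition kernel around a Gaussian, known as the parametrix series, converge geometrically at a dimension-free rate. A bounded random estimate of the whole series then serves as the bias of a coin, which decides whether to reflect the last Brownian increment of the step. We call this method the **Ta**med **Pa**rametrix **S**ampler (TaPaS). Apart from a term $Ne^{-p/2}$, its only error is the one in condition 2.

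Section 2 presents the algorithm and the main results. Section 3 compares them with earlier bounds, and Section 4 gives two examples. The proofs are in Section 5 and the appendices.

### 1.1 Related work: irregular drifts and high-accuracy samplers

Taming was developed for SDEs with superlinear coefficients; see Hutzenthaler et al. (2012). For bounded measurable drift, Bencheikh and Jourdain (2020) proved that an Euler scheme with randomized times has order $1/2$ in total variation. Langevin algorithms have been analysed for Hölder gradients (Chewi et al., 2021) and for nonsmooth potentials beyond convexity (Johnston et al., 2025; Lytras et al., 2026). Flow matching and stochastic interpolants are treated by Gentiloni Silveri et al. (2024) and Liu et al. (2025). These discretization bounds are polynomial in $1/\varepsilon$.

High-accuracy guarantees for score-based models are due to Gatmiry et al. (2026) and F. Chen et al. (2026). The exact algorithm of Beskos and Roberts (2005) requires a smooth gradient drift. That of Blanchet and Zhang (2020) allows smooth non-gradient drifts, but has infinite expected running time.

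Besides taming, we borrow four ideas.

- Parametrix series evaluated at random times are due to Bally and Kohatsu-Higa (2015); see also Henry-Labordère et al. (2017), and Andersson and Kohatsu-Higa (2017) for importance sampling of the time gaps. These methods produce signed weights, so they estimate expectations but do not produce samples.
- Clipping an unbiased estimator to obtain a high-accuracy sampler appears in Gopi et al. (2022) and F. Chen et al. (2026).
- Realizing an odd tilt by a sign flip goes back to Azzalini (1985). It underlies the Barker proposal (Livingstone and Zanella, 2022) and the first-order schemes of Iguchi et al. (2024).
- Measuring the drift error under the true process by Girsanov's theorem follows S. Chen et al. (2023).

### 1.2 Our contributions

To our knowledge, TaPaS is the first sampler for general drifts with polylogarithmic dependence on the accuracy.

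- We prove an error bound that requires only measurability and has no explicit dependence on the dimension. It covers learned drifts and single-sample stochastic estimators.
- For bounded drifts, we determine the query complexity up to one logarithm. We also show that a dimension-free cost must grow as $\varepsilon\to0$.
- We obtain high-accuracy guarantees for flow matching with any coupling, and a $\sqrt d$ rate for Lipschitz drifts that need not be gradients.

## 2 New Algorithm: TaPaS

### 2.1 Preliminaries and Assumptions

We write $\mathcal L(Y)$ for the law of $Y$, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The standard normal distribution function is $\Phi$. The taming function
$$
\Pi_r(v)=\frac{v}{\max\{1,|v|/r\}}
$$
is the projection onto the centred ball of radius $r$.

**Assumption 1.** The function $b$ is Borel, $Z$ is a weak solution of (1), and we can draw $\theta_0\sim\mathcal L(Z_0)$.

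**Assumption 2.** An evaluation at $(t,z)$ returns $G(t,z,X)\in\mathbb R^d$, where $G$ is Borel and $X$ is a fresh copy of a fixed random vector.

A trained network corresponds to a function $G$ that does not depend on $X$. Fix $p\ge2$, a grid, and Borel maps $a_n:\mathbb R^d\to\mathbb R^d$, which we call *anchors*. The choice $a_n=0$ is allowed. Define
$$
r_n=\frac1{4\sqrt{p\lambda_n}},\qquad H_n(t,z,\theta,x)=a_n(\theta)+\Pi_{r_n}\big(G(t,z,x)-a_n(\theta)\big),\tag{3}
$$
and let $h_n(t,z,\theta)=\mathbb E H_n(t,z,\theta,X)$.

Errors are measured in the norm $\|U\|_*^2=\int_0^T\mathbb E|U_t|^2\mathrm dt$. Inside this norm, for $t\in[t_n,t_{n+1})$, we use the index $n$, evaluate at $z=Z_t$ and $\theta=Z_{t_n}$, and take $X$ independent of $Z$. The error in condition 2 is
$$
D:=\|b-h\|_*.
$$
The next two remarks bound $D$ and are proved in Appendix A.

**Remark 1.** Let $G^\star$ be any Borel function with $\mathbb EG^\star(t,z,X)=b(t,z)$, for instance $G^\star=b$, and let $a_n^\star$ be any anchors. Then
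$$
D\le\|G-G^\star\|_*+\|a-a^\star\|_*+\big\|(|G^\star-a^\star|-r)_+\big\|_*.
$$

**Remark 2.** If $Y_t\ge0$ and $\|Y_t\|_p\le r_n/e$ for all $n$ and $t\in[t_n,t_{n+1})$, then $\|(Y-r)_+\|_*\le\sqrt N e^{-p/2}$. Also, a standard Gaussian vector $\xi\in\mathbb R^d$ satisfies $\|\xi\|_p\le\sqrt{d+p}$.

### 2.2 Mechanism of TaPaS

Given $\theta_n=\theta$, write $\lambda=\lambda_n$ and $a=a_n(\theta)$. One iteration uses fresh randomness and proceeds as follows.

1. Set $s_0=\lambda$ and $s_j=s_{j-1}-\lambda V_j^2$, where the $V_j$ are independent and uniform on $(0,1)$. Let $J\ge1$ be the last index with $s_J>0$.
2. Draw a Brownian motion $W$, started at $0$, at the times $s_J<\dots<s_0$. Put $\xi_j=(W_{s_{j-1}}-W_{s_j})/\sqrt{s_{j-1}-s_j}$.
3. For $j=1,\dots,J$, evaluate the drift once and compute
$$
w_j=2\sqrt\lambda\,\big\langle H_n(t_n+s_j,\ \theta+s_ja+W_{s_j},\ \theta,\ X_j)-a,\ \xi_j\big\rangle,\qquad \bar w_j=\Pi_{1/2}(w_j).
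$$
4. Let
$$
\bar S=1+\bar w_1+\bar w_1\bar w_2+\dots+\bar w_1\cdots\bar w_J\in(0,2).
$$
Take $\sigma=1$ with probability $\bar S/2$ and $\sigma=-1$ otherwise, and set
$$
\theta_{n+1}=\theta+\lambda a+W_{s_1}+\sigma\,(W_\lambda-W_{s_1}).\tag{4}
$$

Three features explain why this works. First, differentiating the heat kernel over a time gap $\Delta$ costs a factor $\Delta^{-1/2}$. The gaps in step 1 have density proportional to $\Delta^{-1/2}$, which cancels this singularity. The drift itself is never differentiated.

Second, taming at the scale $\lambda^{-1/2}$ makes each $w_j$ a conditionally Gaussian *scalar* of variance at most $1/(4p)$, in every dimension. Clipping it at $1/2$ therefore changes little.

Third, $\bar S-1$ is odd in the last increment $\xi_1$. Reweighting by $\bar S$ can thus be carried out by a reflection, and no step is rejected. The $J$ evaluations within a step can be made in parallel.

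### 2.3 Convergence Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $p\ge2$, every grid and all anchors,*
$$
\mathrm{TV}\big(\mathcal L(\theta_N),\mathcal L(Z_T)\big)\le \frac D2+Ne^{-p/2}.
$$
*Besides computing the anchors, TaPaS makes fewer than $3N$ evaluations in expectation.*

With $G=b$ and $a_n=b(t_n,\cdot)$, the quantity $D^2$ is (2) with each increment of $b$ replaced by its excess over $r_n$. Only the tails of the usual discretization error remain.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $G^\star$ be as in Remark 1 with $|G^\star|\le M$. For $\varepsilon\in(0,1)$, put $E=1+M^2T$ and $p=4\log(24E/\varepsilon)$. With $a_n=0$ and $N=\lceil16pM^2T\rceil$ equal steps,*
$$
\mathrm{TV}\big(\mathcal L(\theta_N),\mathcal L(Z_T)\big)\le\tfrac12\|G-G^\star\|_*+\varepsilon,
$$
*and the expected number of evaluations is at most $192\,E\log(24E/\varepsilon)$.*

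When the drift is regular, anchors allow longer steps.

**Corollary 2.** *Let Assumption 1 hold and let $G=b$. Suppose that $\sup_t\|b(t,Z_t)\|_p\le M$ and*
$$
|b(t,z)-b(s,y)|\le L\big(|z-y|+\sqrt{d|t-s|}\big).
$$
*Take $a_n=b(t_n,\cdot)$ and $N=\lceil44LT\sqrt{p(d+p)}+8T(\sqrt p\,LM)^{2/3}\rceil$ equal steps. Then $\mathrm{TV}(\mathcal L(\theta_N),\mathcal L(Z_T))\le2Ne^{-p/2}$.*

We turn to diffusion flow matching. Let $(Y_0,Y_1)$ be any coupling of a source and a target distribution with finite second moments. Let $(I_t)_{t\in[0,1]}$ be the Brownian bridge from $Y_0$ to $Y_1$, and set
$$
b(t,z)=\mathbb E\Big[\frac{Y_1-I_t}{1-t}\,\Big|\,I_t=z\Big].\tag{5}
$$
We start from $\theta_0\sim\mathcal L(Y_0)$ and, as usual, stop at time $1-\delta$ for some $\delta\in(0,1)$. The learned drift $\hat b$ is any Borel function, and its excess training loss is
$$
\varepsilon_0^2=\int_0^{1-\delta}\mathbb E|\hat b(t,I_t)-b(t,I_t)|^2\,\mathrm dt.
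$$

**Theorem 2.** *(i) For every $R>0$ and $p\ge2$, there is an explicit grid with*
$$
N\le1+500\,pR^2+1000\,p(d+p)\log(1/\delta)
$$
*on which TaPaS, with $G=\hat b$ and $a_n=0$, satisfies*
$$
\mathrm{TV}\big(\mathcal L(\theta_N),\mathcal L(I_{1-\delta})\big)\le\tfrac12\varepsilon_0+\tfrac12\big\|(|Y_1-Y_0|-R)_+\big\|_2+2Ne^{-p/2}.
$$
*(ii) Suppose that $|Y_1|\le R_1$ almost surely, and put $E=1+R_1^2/\delta$. For every $\varepsilon\in(0,1)$, TaPaS applied after a change of variables has error at most $\varepsilon_0/2+\varepsilon$ and makes at most $192\,E\log(24E/\varepsilon)$ evaluations of $\hat b$ in expectation, in every dimension.*

The parameters in (i) can be chosen in three steps. First choose $R$ so that the second term is at most $\varepsilon/2$. If $|Y_1-Y_0|$ has sub-exponential tails, then $R$ is logarithmic in $1/\varepsilon$. Next take $p$ to be a sufficiently large absolute multiple of $\log(2(R^2+d\log(e/\delta))/\varepsilon)$, so that the third term is at most $\varepsilon/2$. Finally build the grid. The error is then at most $\varepsilon_0/2+\varepsilon$, and the cost is $d+R^2$ up to logarithmic factors.

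The last result shows that Corollary 1 is close to optimal.

**Theorem 3.** *Let $M^2T\ge16$, $\varepsilon\in[0,1/8]$ and $Z_0=0$. Consider a randomized algorithm that accesses $b$ only through point evaluations. Suppose that, for every $d$ and every Borel $b$ with $|b|\le M$, it makes at most $Q$ evaluations in expectation and its output is within total variation $\varepsilon$ of $Z_T$. Then:*

*(i) $Q\ge M^2T/12$;*

*(ii) $Q\ge KM\sqrt T/4$ for every $K\ge1$ with $\Phi(-K)\ge24\varepsilon$.*

For small $\varepsilon$, part (ii) gives $Q=\Omega(M\sqrt{T\log(1/\varepsilon)})$. In particular, exact simulation at a dimension-free cost is impossible.

## 3 Comparison with Other Diffusion Samplers

For bounded measurable drift, Bencheikh and Jourdain (2020, Theorem 2.1) obtain error $C\sqrt\lambda$, with a constant that is not made explicit in $d$, $M$ and $T$. This requires order $\varepsilon^{-2}$ steps. Under the same assumption, Corollary 1 is logarithmic in $1/\varepsilon$, nearly linear in $M^2T$, and independent of $d$.

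Gentiloni Silveri et al. (2024) analyse the Euler scheme for (5) under eighth-moment and score integrability conditions. Their step count scales as $d^4/\varepsilon^2$. The later analyses known to us, including Liu et al. (2025) for stochastic interpolants, lower the exponents but remain polynomial in $1/\varepsilon$. Theorem 2 needs no score condition, and for light tails it is polylogarithmic in both $1/\varepsilon$ and $1/\delta$. If only $m_8=\mathbb E|Y_1-Y_0|^8$ is finite, the choice $R^6=m_8/\varepsilon^2$ gives $\widetilde O(d+m_8^{1/3}\varepsilon^{-2/3})$ evaluations. The earlier bounds do have the advantages of holding in relative entropy and of applying to the unmodified Euler scheme.

We claim no improvement over Gatmiry et al. (2026) or F. Chen et al. (2026) for score-based models. The new point is that high accuracy does not depend on the drift being a score.

Finally, the taming function $v/(1+\sqrt\lambda|v|)$ of Lim and Sabanis (2021) alters every nonzero input, which creates a bias of order $\sqrt\lambda$. The function $\Pi_{r_n}$ acts at the same scale but is the identity on a ball, so its bias is a tail expectation. We do not need their dissipativity condition, because all our moments are taken under the true process.

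## 4 Examples

The examples are analytic; we report no numerical experiments.

**Toy example.** Let $d=1$, $a=0$, and let the drift be a constant $m$ with $|m|\le r_n$. Set $w_j=0$ for $j>J$. The covariance of the Brownian bridge gives
$$
\mathbb E[w_1\mid W_\lambda=y]=my,\qquad \mathbb E[w_1w_2\mid W_\lambda=y]=\tfrac12m^2(y^2-\lambda).
$$
These are the first two nonconstant terms in the Hermite expansion of the exact density ratio $\exp(my-m^2\lambda/2)$.

**A drift that is not a gradient.** Let $Y_0$ be standard Gaussian in $\mathbb R^2$ and let $Y_1=OY_0$, where $O$ is the rotation by a right angle. Then
$$
\mathbb E[Y_1\mid I_t=z]=\frac{(1-t)Oz+tz}{1-t+t^2}.
$$
Since $O$ is antisymmetric, the drift (5) has nonzero curl for every $t<1$. Gradient structure therefore fails even for Gaussian couplings.

## 5 Overview of the Proofs

### 5.1 Auxiliary processes

A *tamed diffusion* is any weak solution, with $\zeta_0\sim\mathcal L(Z_0)$, of
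$$
\mathrm d\zeta_t=h_n(t,\zeta_t,\zeta_{t_n})\,\mathrm dt+\mathrm dB_t,\qquad t\in[t_n,t_{n+1}).\tag{6}
$$
For the $n$-th step started at $\theta$, let
$$
S=1+w_1+w_1w_2+\dots+w_1\cdots w_J
$$
be the unclipped version of $\bar S$. For bounded Borel $\varphi$, define
$$
K_n\varphi(\theta)=\mathbb E[\varphi(\theta+\lambda a+W_\lambda)\,S],\qquad \bar K_n\varphi(\theta)=\mathbb E[\varphi(\theta+\lambda a+W_\lambda)\,\bar S].
$$
We treat $K_n$ as a signed kernel. We will compare $Z$ with $\zeta$, and then $\zeta$ with TaPaS one step at a time.

### 5.2 Primary estimates

The following lemmas hold under Assumptions 1 and 2 and are proved in Appendix B.

**Lemma 1.** *$\mathbb EJ<3$.*

**Lemma 2.** *Every tamed diffusion satisfies $\mathbb E\varphi(\zeta_{t_{n+1}})=\mathbb E K_n\varphi(\zeta_{t_n})$ for all bounded Borel $\varphi$.*

**Lemma 3.** *The transition kernel of (4) is $\bar K_n$. Moreover, $\mathbb E|S-\bar S|\le e^{-p/2}$ for every starting point $\theta$.*

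**Lemma 4.** *If $D<\infty$, then for every $\gamma>0$ there is a tamed diffusion with $\mathrm{TV}(\mathcal L(Z_T),\mathcal L(\zeta_T))\le D/2+\gamma$.*

### 5.3 Proofs of main results

**Proof of Theorem 1.** We may assume $D<\infty$. Let $\zeta$ be a tamed diffusion and put $\epsilon_n=\mathrm{TV}(\mathcal L(\zeta_{t_n}),\mathcal L(\theta_n))$, so that $\epsilon_0=0$. For $0\le\varphi\le1$, Lemmas 2 and 3 give
$$
\mathbb E\varphi(\zeta_{t_{n+1}})-\mathbb E\varphi(\theta_{n+1})=\mathbb E(K_n-\bar K_n)\varphi(\zeta_{t_n})+\big[\mathbb E\bar K_n\varphi(\zeta_{t_n})-\mathbb E\bar K_n\varphi(\theta_n)\big].
$$
The first term is at most $e^{-p/2}$ in absolute value. The bracket is at most $\epsilon_n$ in absolute value, because $0\le\bar K_n\varphi\le1$. Hence $\epsilon_N\le Ne^{-p/2}$. Choose $\zeta$ as in Lemma 4 and let $\gamma\to0$. The number of evaluations follows from Lemma 1. ∎

**Proof of Corollary 1.** Here $r_n\ge M$, so Remark 1 gives $D\le\|G-G^\star\|_*$. We have $N\le16pE$ and $pe^{-p/4}\le4/e\le3/2$. Therefore $Ne^{-p/2}\le24Ee^{-p/4}=\varepsilon$, and $3N\le48pE$. ∎

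**Proof of Corollary 2.** Let $\lambda=T/N$ and $t\in[t_n,t_{n+1})$. Minkowski's inequality gives $\|Z_t-Z_{t_n}\|_p\le\lambda M+\sqrt{\lambda(d+p)}$. Thus
$$
\|b(t,Z_t)-a_n(Z_{t_n})\|_p\le L\lambda M+2L\sqrt{\lambda(d+p)}.
$$
Since $(8e)^{2/3}\le8$ and $16e\le44$, each term on the right is at most $r_n/(2e)$. Remarks 1 and 2 give $D\le\sqrt Ne^{-p/2}$, and Theorem 1 applies. ∎

**Proof of Theorem 2.** We use the following case of Brunick and Shreve (2013, Corollary 3.7). Suppose $\mathrm dI_t=U_t\,\mathrm dt+\mathrm dB_t$, with $U$ adapted and $\mathbb E\int_0^T|U_t|\,\mathrm dt<\infty$. Then (1), with drift $\mathbb E[U_t\mid I_t=z]$, has a weak solution satisfying $\mathcal L(Z_t)=\mathcal L(I_t)$ for all $t\le T$.

In the filtration enlarged by its endpoints, the bridge has this form on $[0,1-\delta]$, with
$$
U_t=\frac{Y_1-I_t}{1-t}=Y_1-Y_0-\sqrt{\frac t{1-t}}\,\xi_t,
$$
where each $\xi_t$ is standard Gaussian. Hence Assumption 1 holds with $T=1-\delta$, and $\|\hat b-b\|_*=\varepsilon_0$.

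(i) Put $\kappa=1/(500p(d+p))$. As interior grid points, take all numbers in $(0,1-\delta)$ of the form $k/(500pR^2)$ or $1-(1+\kappa)^{-k}$, with $k\in\mathbb N$. Since $\log(1+\kappa)\ge\kappa/2$, the stated bound on $N$ holds. Every step satisfies
$$
\lambda_nR^2\le\frac1{500p},\qquad \frac{\lambda_n(d+p)}{1-t_{n+1}}\le\frac1{500p}.
$$
Let $\Gamma_t=R+|\xi_t|/\sqrt{1-t}$. As $64e^2\le500$, we have $\|\Gamma_t\|_p\le r_n/e$ on the $n$-th step. Moreover,
$$
(|U_t|-r_n)_+\le(|Y_1-Y_0|-R)_++(\Gamma_t-r_n)_+.
$$
The function $u\mapsto(|u|-r_n)_+^2$ is convex, so conditional Jensen's inequality and equality of the marginals give
$$
\mathbb E(|b(t,Z_t)|-r_n)_+^2\le\mathbb E(|U_t|-r_n)_+^2.
$$
Remarks 1 and 2 now yield
$$
D\le\varepsilon_0+\|(|Y_1-Y_0|-R)_+\|_2+\sqrt Ne^{-p/2},
$$
and Theorem 1 proves the claim.

(ii) Write $b(t,z)=(m(t,z)-z)/(1-t)$, where $m(t,z)=\mathbb E[Y_1\mid I_t=z]$ satisfies $|m|\le R_1$. Define $\hat m$ from $\hat b$ in the same way. Set $s=t/(1-t)$ and $\tilde Z_s=Z_t/(1-t)$. Since $\mathrm ds=(1-t)^{-2}\mathrm dt$, Itô's formula gives
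$$
\mathrm d\tilde Z_s=m\Big(\frac s{1+s},\frac{\tilde Z_s}{1+s}\Big)\mathrm ds+\mathrm d\tilde B_s,\qquad 0\le s\le\frac{1-\delta}\delta,
$$
for a Brownian motion $\tilde B$. Also, $\int\mathbb E|\hat m-m|^2\mathrm ds=\int\mathbb E|\hat b-b|^2\mathrm dt=\varepsilon_0^2$. Apply Corollary 1 with $M=R_1$, and multiply the output by $\delta$. ∎

**Proof of Theorem 3.** Divide $[0,T]$ into $\ell$ equal cells. Consider drifts equal to $M\eta_ke_i$ on the $k$-th cell, where $e_i$ is a coordinate vector and the $\eta_k\in[-1,1]$ are i.i.d. Given these variables, $Z_T\sim\mathcal N(MT\bar\eta\,e_i,TI_d)$, where $\bar\eta$ is their average. Each evaluation reveals at most one new $\eta_k$. Let $Y$ be the output of the algorithm divided by $\sqrt T$.

(i) Take $d=1$ and $q=2/(M\sqrt T)\le1/2$. Under $\mathbb P_\pm$, let the $\eta_k$ be signs with mean $\pm q$. As $\ell\to\infty$, we have $\mathbb P_\pm(Z_T>0)\to\Phi(\pm2)$. Since $\Phi(2)-\Phi(-2)-2\varepsilon>2/3$, for large $\ell$ we get
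$$
\mathbb P_+(Y>0)-\mathbb P_-(Y>0)\ge2/3.
$$
By Pinsker's inequality, the relative entropy between the two laws of the algorithm's transcript is at least $8/9$. By Wald's identity, it is at most
$$
Q\,q\log\frac{1+q}{1-q}\le\frac83Qq^2.
$$
Hence $Q\ge1/(3q^2)=M^2T/12$.

(ii) Let $\mathbb P_0$ refer to a run on the zero drift, and let $Q_0$ be its number of evaluations. Let $\mathcal A$ be the event that at most $2d\,\Phi(-K)$ coordinates of $Y$ are at most $-K$. The law of large numbers gives $\mathbb P_0(\mathcal A^c)\le\varepsilon+o(1)$ as $d\to\infty$.

Under $\mathbb P_i$, use the direction $e_i$, and let $\eta_k\in\{0,1\}$ have mean $q=1/(KM\sqrt T)$. Couple the internal randomness of the two runs. Given that randomness, they coincide with probability at least $(1-q)^{Q_0}\ge1-qQ_0$. Therefore
$$
\mathbb P_i(Y_i\le-K)\ge\Phi(-K)-\varepsilon-\mathbb P_0(\mathcal A^c)-q\,\mathbb E_0\big[Q_0\mathbf 1_{\mathcal A}\mathbf 1_{\{Y_i\le-K\}}\big].
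$$
The right side does not depend on $\ell$. As $\ell\to\infty$, the upper limit of the left side is at most
$$
\Phi(-K-1/K)+\varepsilon\le e^{-1}\Phi(-K)+\varepsilon.
$$
Averaging over $i$ and letting $d\to\infty$ gives
$$
2qQ\,\Phi(-K)\ge(1-e^{-1})\Phi(-K)-3\varepsilon\ge\tfrac12\Phi(-K).
$$
Thus $Q\ge1/(4q)$. ∎

## 6 Conclusion and Discussion

A drift tamed at the scale $\lambda^{-1/2}$ can be integrated almost exactly at constant expected cost per step. High-accuracy sampling of a diffusion model therefore needs neither a potential nor smoothness, only control of the size of the drift along the true process.

Our results concern additive noise and total variation. The dimension-free complexity for bounded drifts lies between $M^2T+M\sqrt{T\log(1/\varepsilon)}$ and $M^2T\log(M^2T/\varepsilon)$, up to constants, and we have not closed this gap. It is also open whether taming and reflecting each coordinate separately, in the element-wise manner of Lim and Sabanis, allows longer steps for drifts with sparse interactions.

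## Appendix A. Auxiliary Results

**Proof of Remark 1.** Let $\Psi(g,a)=a+\Pi_r(g-a)=g-(\mathrm{Id}-\Pi_r)(g-a)$. Since $\Pi_r$ is the projection onto a closed convex set, both $\Pi_r$ and $\mathrm{Id}-\Pi_r$ are $1$-Lipschitz. Hence $\Psi$ is $1$-Lipschitz in each argument. Also, $|g-\Psi(g,a)|=(|g-a|-r)_+$. It follows that
$$
|G^\star-\Psi(G,a)|\le(|G^\star-a^\star|-r)_++|G-G^\star|+|a-a^\star|.
$$
Now $b-h$ is the mean of $G^\star-\Psi(G,a)$ over $X$. Jensen's and Minkowski's inequalities finish the proof. ∎

**Proof of Remark 2.** We have $\mathbb E(Y_t-r_n)_+^2\le r_n^{2-p}\,\mathbb EY_t^p\le r_n^2e^{-p}$, and $\sum_n\lambda_nr_n^2=N/(16p)\le N$. For the second claim, the bound $(\log\Gamma)'(x)\le\log x$ gives
$$
\mathbb E|\xi|^p=2^{p/2}\,\frac{\Gamma((d+p)/2)}{\Gamma(d/2)}\le(d+p)^{p/2}.\qquad∎
$$

## Appendix B. Proofs of Lemmas in Section 5

**Proof of Lemma 1.** The probability $\mathbb P(J\ge k)=\mathbb P(V_1^2+\dots+V_k^2<1)$ is $2^{-k}$ times the volume of the unit ball in $\mathbb R^k$. It equals $(\pi/4)^m/m!$ for $k=2m$, and $(\pi/2)^m/(2m+1)!!$ for $k=2m+1$. Since $(2m+1)!!\ge\frac32\,2^mm!$ for $m\ge1$,
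$$
\mathbb EJ\le1+\tfrac53\big(e^{\pi/4}-1\big)<3.\qquad∎
$$

**Proof of Lemma 2.** Write $\lambda=\lambda_n$, $r=r_n$ and $\chi=\zeta_{t_n}$. Define
$$
F(s,\theta,u,x)=H_n(t_n+s,\ \theta+sa_n(\theta)+u,\ \theta,\ x)-a_n(\theta),\qquad f(s,\theta,u)=\mathbb EF(s,\theta,u,X).
$$
Both functions are bounded by $r$. By (6), the process $U_s=\zeta_{t_n+s}-\chi-sa_n(\chi)$ starts at $0$ and has drift $f(s,\chi,U_s)$ and unit noise.

For bounded Borel $\psi$ on $\mathbb R^d\times\mathbb R^d$, and with $W$, $X$ and $\chi$ independent, put
$$
\mu_t(\psi)=\mathbb E\psi(\chi,U_t),\qquad \nu_t(\psi)=\mathbb E\psi(\chi,W_t),
$$
$$
A_{s,t}\psi(\theta,u)=\mathbb E\Big[\psi(\theta,u+W_t-W_s)\,\frac{\langle F(s,\theta,u,X),W_t-W_s\rangle}{t-s}\Big].
$$
Given $X$, the inner product is a centred Gaussian scalar of variance at most $r^2(t-s)$. Hence
$$
\|A_{s,t}\psi\|_\infty\le r(t-s)^{-1/2}\|\psi\|_\infty.\tag{7}
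$$

Let $P_t$ be the heat semigroup acting on $u$. Differentiating the Gaussian density shows that $A_{s,t}\psi=\langle f(s,\cdot,\cdot),\nabla_uP_{t-s}\psi\rangle$. For smooth compactly supported $\psi$, Itô's formula applied to $s\mapsto P_{t-s}\psi(\chi,U_s)$ therefore gives
$$
\mu_t(\psi)=\nu_t(\psi)+\int_0^t\mu_s(A_{s,t}\psi)\,\mathrm ds,\qquad t\le\lambda.\tag{8}
$$
By (7), both sides integrate $\psi$ against finite signed measures. So (8) holds for all bounded Borel $\psi$.

On the simplex $\Sigma_k=\{\lambda=s_0>s_1>\dots>s_k>0\}$, the first $k$ random times of the algorithm have density
$$
\prod_{j=1}^k\frac1{2\sqrt{\lambda(s_{j-1}-s_j)}}.\tag{9}
$$
Iterate (8) $k$ times, starting from $t=\lambda$. By (7) and (9), the remainder is at most $(2r\sqrt\lambda)^k\|\psi\|_\infty\le2^{-k}\|\psi\|_\infty$. Consequently,
$$
\mu_\lambda(\psi)=\nu_\lambda(\psi)+\sum_{k\ge1}\int_{\Sigma_k}\nu_{s_k}\big(A_{s_k,s_{k-1}}\cdots A_{s_1,s_0}\psi\big)\,\mathrm ds_1\cdots\mathrm ds_k.
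$$
By independence of the Brownian increments and of the $X_j$, the integrand equals
$$
\mathbb E\Big[\psi(\chi,W_\lambda)\prod_{j=1}^k\frac{\langle F(s_j,\chi,W_{s_j},X_j),\xi_j\rangle}{\sqrt{s_{j-1}-s_j}}\Big].
$$
Comparing with (9), the $k$-th integral is $\mathbb E[\psi(\chi,W_\lambda)\mathbf 1_{\{J\ge k\}}w_1\cdots w_k]$, where the weights are computed from $\theta=\chi$.

Conditioning successively on the past gives $\mathbb E[\mathbf 1_{\{J\ge k\}}|w_1\cdots w_k|]\le2^{-k}$. We may thus sum under the expectation and obtain $\mu_\lambda(\psi)=\mathbb E[\psi(\chi,W_\lambda)S]$. It remains to take $\psi(\theta,u)=\varphi(\theta+\lambda a_n(\theta)+u)$. ∎

**Proof of Lemma 3.** Condition throughout on the times $(s_j)$ and on the variables $(X_j)$. Let $\mathcal F_j$ be generated by $W$ on $[0,s_j]$. The vector $\xi_j$ is standard Gaussian and independent of $\mathcal F_j$. The $j$-th evaluation point and the weights $w_{j+1},\dots,w_J$ are $\mathcal F_j$-measurable.

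Set $S_{J+1}=\bar S_{J+1}=1$ and
$$
S_j=1+w_jS_{j+1},\qquad \bar S_j=1+\bar w_j\bar S_{j+1}.
$$
Then $S=S_1$, $\bar S=\bar S_1$ and $0<\bar S_j<2$. Given $\mathcal F_j$, the weight $\bar w_j$ is odd in $\xi_j$, so $\mathbb E\bar S_j=1$.

Given $\mathcal F_1$, we can write $\bar S=1+g(\xi_1)$ with $g$ odd. For bounded Borel $\phi$, the symmetry of $\xi_1$ gives
$$
\mathbb E[\phi(\sigma\xi_1)\mid\mathcal F_1]=\mathbb E\Big[\phi(\xi_1)\frac{1+g(\xi_1)}2+\phi(-\xi_1)\frac{1-g(\xi_1)}2\,\Big|\,\mathcal F_1\Big]=\mathbb E[\phi(\xi_1)\bar S\mid\mathcal F_1].
$$
Since $W_{s_1}$ is $\mathcal F_1$-measurable, the kernel of (4) is $\bar K_n$.

Given $\mathcal F_j$, the weight $w_j$ is centred Gaussian with variance at most $4\lambda_nr_n^2=1/(4p)$. Thus $\mathbb E[|w_j|\mid\mathcal F_j]\le1/2$. With $\eta$ a standard normal scalar, we also have
$$
\mathbb E\big[|w_j-\bar w_j|\,\big|\,\mathcal F_j\big]\le\frac{\mathbb E(|\eta|-\sqrt p)_+}{2\sqrt p}\le\frac{\sqrt{2/\pi}\;e^{-p/2}}{2\sqrt p}\le\frac12e^{-p/2}.
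$$
Now use the identity
$$
S_j-\bar S_j=w_j(S_{j+1}-\bar S_{j+1})+(w_j-\bar w_j)\bar S_{j+1}.
$$
As $\bar S_{j+1}$ is positive with mean one, it gives
$$
\mathbb E|S_j-\bar S_j|\le\tfrac12\mathbb E|S_{j+1}-\bar S_{j+1}|+\tfrac12e^{-p/2}.
$$
Backward induction from $j=J+1$ yields $\mathbb E|S-\bar S|\le e^{-p/2}$. ∎

**Proof of Lemma 4.** Work on the filtered space, with measure $\mathbb P$, that carries $Z$ and $B$. For $t\in[t_n,t_{n+1})$, put $u_t=b(t,Z_t)-h_n(t,Z_t,Z_{t_n})$. For $k\ge1$, let
$$
\tau=T\wedge\inf\Big\{t:\int_0^t|u_s|^2\,\mathrm ds\ge k\Big\}.
$$
Markov's inequality gives $\mathbb P(\tau<T)\le D^2/k$.

Let $\zeta=Z$ on $[0,\tau]$, and continue after $\tau$ by $\mathrm d\zeta_t=a_n(\zeta_{t_n})\,\mathrm dt+\mathrm dB_t$. This is an explicit recursion over the grid. Define
$$
v_t=u_t\mathbf 1_{\{t\le\tau\}}+\big(a_n(\zeta_{t_n})-h_n(t,\zeta_t,\zeta_{t_n})\big)\mathbf 1_{\{t>\tau\}}.
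$$
Then $\mathrm d\zeta_t=h_n(t,\zeta_t,\zeta_{t_n})\,\mathrm dt+v_t\,\mathrm dt+\mathrm dB_t$. Since $|h_n-a_n|\le r_n$, we have $\int_0^T|v_t|^2\mathrm dt\le k+N$. Novikov's condition holds, so
$$
\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\exp\Big(-\int_0^T\langle v_t,\mathrm dB_t\rangle-\frac12\int_0^T|v_t|^2\,\mathrm dt\Big)
$$
defines a probability measure that leaves the initial law unchanged. By Girsanov's theorem, $\zeta$ is a tamed diffusion under $\mathbb Q$. Moreover,
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\frac12\,\mathbb E_{\mathbb P}\int_0^T|v_t|^2\,\mathrm dt\le\frac{D^2}2\Big(1+\frac Nk\Big).
$$
Since $\zeta_T=Z_T$ on $\{\tau=T\}$, Pinsker's inequality gives
$$
\mathrm{TV}\big(\mathcal L_{\mathbb P}(Z_T),\mathcal L_{\mathbb Q}(\zeta_T)\big)\le\frac{D^2}k+\frac D2\sqrt{1+\frac Nk}.
$$
Taking $k$ large proves the lemma. ∎

## References

- P. Andersson and A. Kohatsu-Higa (2017). Unbiased simulation of stochastic differential equations using parametrix expansions. *Bernoulli* 23.
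- A. Azzalini (1985). A class of distributions which includes the normal ones. *Scand. J. Statist.* 12.
- V. Bally and A. Kohatsu-Higa (2015). A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.* 25.
- O. Bencheikh and B. Jourdain (2020). Convergence in total variation of the Euler–Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. arXiv:2005.09354.
- A. Beskos and G. O. Roberts (2005). Exact simulation of diffusions. *Ann. Appl. Probab.* 15.
- J. Blanchet and F. Zhang (2020). Exact simulation for multivariate Itô diffusions. *Adv. Appl. Probab.* 52.
- G. Brunick and S. Shreve (2013). Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.* 23.
- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin (2026). High-accuracy sampling for diffusion models and log-concave distributions. Preprint.
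- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang (2023). Sampling is as easy as learning the score. *ICLR*.
- S. Chewi, M. A. Erdogdu, M. Li, R. Shen and M. Zhang (2021). Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. arXiv:2112.12662.
- K. Gatmiry, S. Chen and A. Salim (2026). High-accuracy and dimension-free sampling with diffusions. Preprint.
- M. Gentiloni Silveri, G. Conforti and A. Durmus (2024). Theoretical guarantees in KL for diffusion flow matching. *NeurIPS*.
- S. Gopi, Y. T. Lee and D. Liu (2022). Private convex optimization via exponential mechanism. *COLT*.
- P. Henry-Labordère, X. Tan and N. Touzi (2017). Unbiased simulation of stochastic differential equations. *Ann. Appl. Probab.* 27.
- M. Hutzenthaler, A. Jentzen and P. E. Kloeden (2012). Strong convergence of an explicit numerical method for SDEs with nonglobally Lipschitz continuous coefficients. *Ann. Appl. Probab.* 22.
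- Y. Iguchi, S. Livingstone, N. Nüsken, G. Vasdekis and R.-Y. Zhang (2024). Skew-symmetric schemes for stochastic differential equations with non-Lipschitz drift: an unadjusted Barker algorithm. Preprint.
- T. Johnston, I. Lytras, N. Makras and S. Sabanis (2025). The performance of the unadjusted Langevin algorithm without smoothness assumptions. arXiv:2502.03458.
- D.-Y. Lim and S. Sabanis (2021). Polygonal unadjusted Langevin algorithms: Creating stable and efficient adaptive algorithms for neural networks. arXiv:2105.13937.
- Y. Liu, Y. Chen, R. Hu and L. Huang (2025). Finite-time analysis of discrete-time stochastic interpolants. *ICML*.
- S. Livingstone and G. Zanella (2022). The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *J. R. Stat. Soc. B* 84.
- I. Lytras, N. Makras and S. Sabanis (2026). The tamed subgradient unadjusted Langevin algorithm beyond convexity. arXiv:2608.06283.
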